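# Exploring Unknown Networks: Distributed Reinforcement Learning in Θ(log n) Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many trials a network of $n$ cooperating agents needs in order to learn a near-optimal policy from local rewards. Bagnell and Ng showed that $O(\log n)$ trials suffice if the learner is handed both the interaction graph and a policy that visits every local configuration. We remove both assumptions. For bounded neighborhood size, $O(\log n)$ trials still suffice, with a factor polynomial in the horizon, the radius of influence and the inverse accuracy. The learned policy competes with the best centralized policy. We also prove that $\Omega(\log n)$ trials are necessary, even with deterministic dynamics and at most one unknown neighbor per agent. The exponents of the radius of influence and of the local state size in our bound are optimal up to constant factors.

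## 1 Introduction

Large control problems often consist of many agents, each interacting with a few others. Picture a data center in which every service reports its own throughput and chooses its own settings. Nobody has a full map of which services depend on which, and some dependencies appear only after a long, coordinated sequence of actions. A learner must discover the network while also discovering how to drive it into informative states.

Bagnell and Ng [4] proved that local rewards permit learning in $O(\log n)$ trials, whereas a global reward can require $\tilde\Omega(n)$. Their positive result (Theorem 4.3 there) assumes a known graph and a given exploration policy. They remark that random actions can replace that policy, with a much worse dependence on the horizon and the degree.

Later work treats parts of our problem. Chen et al. [5] explore efficiently in factored Markov Decision Processes (MDPs) of known structure. Strehl et al. [12], Diuk et al. [6], and Rosenberg and Mansour [11] handle unknown structure. These results cover general factored MDPs, and their bounds are polynomial in the number of factors. The regret bound of [11], for example, sums over all candidate parent sets. Qu et al. [10] and Zhang et al. [13] give scalable methods for known graphs under mixing or exploration conditions. Agarwal et al. [2] allow an unknown graph in a one-step problem, where uniformly random actions are enough to explore. Acharya et al. [1] learn sparse causal networks from $O(\log n)$ interventions, but may set variables directly.

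We show in Section 4 that the logarithmic rate needs neither the graph nor an exploration policy. Suppose neighborhoods have size at most $B$, at most $b$ neighbors of each agent are unknown, the horizon is $T$, and the radius of influence is at most $r$. Then

$$|A|\,|S|^{O(B)}\,(2Tr/\epsilon)^{O(b+1)}\,\log(n|A|/\delta)$$

trials suffice. The case $b=B-1$ is a wholly unknown graph. To our knowledge this is the first bound for that case that is logarithmic in $n$ and polynomial in $T$ and $r$. The case $b=0$ gives a bound of the form in [4] without its exploration assumption. Section 3 shows that for $b\ge1$ a cost of $(|S|r)^{\Omega(b)}\log n$ is unavoidable.

Several of our tools are borrowed. Testing a model on unions of candidate parent sets follows [12, 11]. Seeking disagreement between surviving models follows [7], accumulating exploration policies follows [3], and covering many local configurations by one random experiment follows [1]. We also use the scenarios of [9], the simulation argument of [8], and the bounded variation and counting arguments of [4]. The main new step is Lemma 4.3. There are about $n^{2b+1}$ sets of agents on which a wrong model might be exposed. The lemma shows that random combinations of old local experiments nevertheless reproduce almost every new one, within a number of rounds independent of $n$.

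## 2 Preliminaries

We use the model of [4]. Each of $n$ agents has a finite state set $S$ and a finite action set $A$. The agents are the vertices of an undirected graph, and $\mathrm{neigh}(i)$ consists of $i$ and its neighbors. We write $s^{(J)}$ for the states of the agents in $J$. The dynamics are given by conditional probability tables (CPTs):

$$P(s_{t+1}\mid s_t,a_t)=\prod_{i=1}^n P_i\big(s_{t+1}^{(i)}\mid s_t^{(\mathrm{neigh}(i))},a_t^{(i)}\big).$$

Agent $i$ receives a reward in $[0,1]$ with mean $R_i(s^{(i)},a^{(i)})$, and $R=\frac1n\sum_iR_i$. A trial lasts $T$ steps and reveals all states and local rewards. It starts from an unknown distribution $\mathcal D$, which may correlate the agents arbitrarily. The utility of a policy is

$$U_M(\pi)=\mathrm E^\pi_M\sum_{t=1}^TR(s_t,a_t).$$

Policies may be randomized and may depend on the whole history. A policy is **local** if each $a_t^{(i)}$ is a function of $t$ and $s_t^{(\mathrm{neigh}(i))}$. The **radius of influence** $r(T)$ is the largest number of agents within distance $T$ of any one agent.

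The learner is given integers $0\le b<B\le r$ and sets $\mathrm{known}(i)\ni i$. A **model** is a choice of graph, CPTs and mean rewards such that $r(T)\le r$ and, for all $i$,

$$\mathrm{known}(i)\subseteq\mathrm{neigh}(i),\qquad|\mathrm{neigh}(i)|\le B,\qquad|\mathrm{neigh}(i)\setminus\mathrm{known}(i)|\le b.$$

Our only assumption is that the true MDP $M$ is a model. Utilities in all models are defined with the true $\mathcal D$. We write $PV(s,a)$ for the expectation of $V$ at the next state. Logarithms are natural. As in [4], we count trials and place no limit on computation.

Each transition of agent $i$ can be written as a fixed function of its neighborhood's state, its action and an independent uniform variable $\xi_t^{(i)}$. A **scenario** $\omega=(s_1,\xi)$ then determines the state trajectory of every deterministic Markov policy. Scenarios are used only in the analysis.

## 3 Unknown graph hardness result

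We first show that hidden wiring forces a logarithmic cost, and that this cost multiplies the cost of exploration. The reason is that hidden wiring makes local rewards anonymous: the learner sees which agents were rewarded, but not whose actions were responsible.

**Theorem 3.1:** *Let $b\ge1$ and $q\ge2$ be integers, and let $L\ge4$ be a power of two. Put $r=4bL$ and $Q=(qL)^b$. Let $T\ge2\log_2r+1$ and $n=\kappa r$, for an integer $\kappa\ge\max(2^{18},Q^2)$. There is a family of models, with common sets $\mathrm{known}(i)$ and with $|S|=q+1$, $|A|=q$ and $B=\max(4,b+2)$, such that:*

1. *The initial state, transitions and rewards are deterministic, and the optimal utility is $1/2$.*
2. *For every algorithm that uses at most*
$$\frac{Q\log\kappa}{32\log Q}$$
*trials, its output $\hat\pi$ has $\mathrm E\,U(\hat\pi)\le1/4$ on some member of the family.*

*In particular, no such algorithm is $1/8$-optimal with probability $3/4$ on every member.*

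**Proof.** Let $S=\{0,\dots,q\}$ and $A=\{1,\dots,q\}$.

*The construction.* A *selector* consists of a starter agent and a complete binary tree with $L$ leaves. The root of the tree counts as the starter's left child. Starters begin in state 1 and then stay in state 0. All other agents begin in state 0. A left child takes its own action as its next state if its parent's state is 1. A right child does so if its parent's state is at least 2. Otherwise a child's next state is 0. Thus at time $\log_2L+2$ exactly one leaf is nonzero, and the actions choose freely among the $qL$ pairs of a leaf and a value.

A *lock* is a group of $b$ selectors. There are $\kappa$ locks. Lock $j$ has a password $z_j$, which names a leaf and a value in each of its selectors, so there are $Q$ possible passwords.

There are also $\kappa$ agents called *lamps*, and a bijection $\phi$ from locks to lamps. Lamp $\phi(j)$ is adjacent to the $b$ leaves named by $z_j$. Its next state is 1 if they hold the named values, and 0 otherwise. Only these edges are unknown. Below each lamp hangs a balanced binary tree of $2bL-1$ agents, each of which copies its parent's state. Lamps and the agents below them earn reward 1 when in state 1. All other rewards are 0.

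Every component has $r$ agents, and all rewards are paid by time $2\log_2r+1$. A trial therefore amounts to guessing one password per lock and then seeing which lamps light. Its payoff is half the fraction of correct guesses. This proves the first claim.

*Reduction to counts.* Draw the passwords and $\phi$ independently and uniformly. Put

$$h=\Big\lfloor\frac{\log\kappa}{2\log Q}\Big\rfloor\ge\frac{\log\kappa}{4\log Q}.$$

By adding idle trials, we may assume that the algorithm uses $m=\lfloor hQ/8\rfloor$ trials. Since $Q\ge8$, we have $m\ge h$. Executing $\hat\pi$ makes one final guess per lock.

The *record* of a lock is the set of trials so far in which it was guessed correctly. The record of a lamp is the set of trials so far in which it lit. For nonempty $H\subseteq\{1,\dots,m\}$, let $c(H)$ count the locks whose record after trial $\max H$ is $H$.

Given $z$ and the history, $\phi$ is uniform among the bijections that preserve records. We may therefore generate trial $\ell$ without $\phi$, as follows. Draw a fresh random ordering of the lamps. For each $H$, light the first $c(H\cup\{\ell\})$ lamps whose record is $H$. This preserves the joint law of $z$, the history and the final guess. Now fix these orderings and the coins of the algorithm and of $\hat\pi$. Every guess becomes a deterministic function of earlier counts.

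*Small and large counts.* Call $c(H)$ *small* if $|H|\le h$, and *large* otherwise. There are at most $(em/h)^h\le Q^h\le\sqrt\kappa$ small counts. Together they take at most $(\kappa+1)^{\sqrt\kappa}$ values.

Fix a candidate vector of small counts and simulate the algorithm with it, halting if a count is infeasible. Each large count can be computed by asking questions "is $z_j=v$?" about values $v$ that have been tried on lock $j$ more than $h$ times. Ask also about the final guesses. In all, at most $m/h+1\le Q/4$ distinct questions are asked about each lock.

Extend this deterministic questioning until every value has been asked once for every lock. Let $u_j$ be the position of $z_j$ among the questions about lock $j$. The vector $u$ determines every answer, and hence $z$. So $z\mapsto u$ is a bijection, and the $u_j$ are independent and uniform on $\{1,\dots,Q\}$. A correct final guess requires $u_j\le Q/4$. By Hoeffding's inequality, the probability that at least $3\kappa/8$ final guesses are correct is at most $e^{-\kappa/32}$.

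The simulation with the true small counts reproduces the real run. By a union bound, the real run has at least $3\kappa/8$ correct final guesses with probability at most

$$(\kappa+1)^{\sqrt\kappa}e^{-\kappa/32}\le e^{\kappa/40-\kappa/32}<1/8,$$

where we used $\kappa\ge2^{18}$. The expected fraction of correct final guesses is thus at most $3/8+1/8$. Hence the expected utility is at most $1/4$ on average over the family, and so on some member. $\square$

## 4 Learning without a graph or an exploration policy

Our algorithm keeps the set of models consistent with its data. In each round it picks two that disagree as much as possible, and designs for each agent a small experiment to expose the disagreement. It explores by running a sparse random selection of all its past experiments at once.

Fix $0<\epsilon\le1$ and $0<\delta\le1/2$, and set

$$\beta=2b+1,\qquad f=2Br^2,\qquad\zeta=\frac{\epsilon}{20|S|rT},\qquad\lambda=\Big\lceil\frac{4\beta^3f^2|S|T^3}{\zeta}\Big\rceil,$$

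$$K=|S|^{2B}\lambda^{2\beta},\qquad p=\frac1{2\beta Kf^2},\qquad\tau=\frac1{3K^2}.$$

None of these depends on $n$.

Suppose the joint state at time $t$ is $s$ and agent $j$ takes action $a\in A$. Let $y^{M'}_{j,t}(s,a)$ be the vector listing that agent's mean reward in model $M'$ and, if $t<T$, its $|S|$ next-state probabilities. Let $Y_{j,t}$ be the corresponding observed vector, consisting of the reward and the next-state indicators. Define

$$e^{M',M''}_{j,t}(s)=\max_{a\in A}\big\|y^{M'}_{j,t}(s,a)-y^{M''}_{j,t}(s,a)\big\|_\infty\in[0,1].$$

This depends on $s$ only through the set $J_j(M',M'')=\mathrm{neigh}'(j)\cup\mathrm{neigh}''(j)$.

Suppose that changing coordinate $j$ changes a function $V$ by at most $v_j$. Replacing the CPTs one agent at a time gives, for $t<T$,

$$|(P'-P'')V(s,a)|\le|S|\sum_jv_j\,e^{M',M''}_{j,t}(s).\tag{1}$$

**Definition.** For models $M',M''$ and an agent $i$, let $G_{i,T+1}=0$ and

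$$G_{i,t}(s)=e^{M',M''}_{i,t}(s)+\max_{a\in A^n}P'G_{i,t+1}(s,a).$$

The **disagreement** of the ordered pair is $d(M',M'')=\frac1n\sum_i\mathrm E_{s_1\sim\mathcal D}\,G_{i,1}(s_1)$.

Since $G_{i,1}$ is an optimal value function, every policy $\pi$ satisfies

$$\frac1n\sum_i\mathrm E^\pi_{M'}\sum_te^{M',M''}_{i,t}(s_t)\le d(M',M'').\tag{2}$$

For $t\le T$, let $W_t$ be the set of agents within distance $T-t$ of $J_i(M',M'')$ in the graph of $M'$. Let $W_{T+1}=\emptyset$. By backward induction, $G_{i,t}$ depends only on the states in $W_t$, and only the actions in $W_{t+1}$ matter in its maximum.

**Definition.** Fix a default action in $A$. The **probe** for $(M',M'',i)$ is a deterministic Markov policy that attains these maxima, reads only the states in $W_1$, and gives the default action to all agents outside $W_1$. We call $W_1$ its **support**.

The procedure begins by recording the initial states of $m_0$ trials. Let $\hat d$ be $d$ with $\mathcal D$ replaced by their empirical distribution, and let $\mathcal V_0$ be the set of all models. Each round $k=1,\dots,K$ has four steps.

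1. Define the policy $\mu_k$. At the start of a trial it activates each probe from rounds $1,\dots,k-1$ independently with probability $p$. An agent obeys the first active probe whose support contains it. If there is none, the agent takes the default action.
2. For each $t\le T$ and $a\in A$, run a batch of $N$ trials that follow $\mu_k$ before time $t$ and give every agent action $a$ at time $t$.
3. Let $\mathcal V_k$ consist of those $M'\in\mathcal V_{k-1}$ for which
$$\Big\|\frac1N\sum_{\text{batch }(t,a)}\mathbf 1\{s_t^{(J)}=x\}\big(Y_{j,t}-y^{M'}_{j,t}(s_t,a)\big)\Big\|_\infty\le\tau\tag{3}$$
for all $t,a,j$, all sets $J$ of at most $2B$ agents, and all $x\in S^J$.
4. Choose $M'_k,M''_k\in\mathcal V_k$ maximizing $\hat d(M'_k,M''_k)$.¹ Their $n$ probes are the probes of round $k$.

The output is any $\hat M\in\mathcal V_K$. Probes with different indices $(k,i)$ are regarded as distinct. The sample sizes are

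$$N=\Big\lceil\frac2{\tau^2}\log\frac{4KT|A|(n|S|+1)^{2B+2}}\delta\Big\rceil,\qquad m_0=\Big\lceil\frac{2T^2}{\zeta^2}\log\frac{4(n+1)^{3Bf}\lambda^{|A|K}}\delta\Big\rceil.$$

The first lemma collects all the statistical facts we need.

**Lemma 4.1:** *With probability at least $1-\delta$, the following hold.*

*(a) $M\in\mathcal V_K$.*

*(b) For all $k,j,t$ and $M^*\in\mathcal V_k$, and all $x\in S^J$ with $J=J_j(M^*,M)$,*
$$\Pr\nolimits^{\mu_k}_M\big(s_t^{(J)}=x\big)\cdot e_{j,t}^{M^*,M}(x)\le3\tau.$$

*(c) $|\hat d-d|\le\zeta$ for every pair of models.*

**Proof.** Given the earlier rounds, the trials in a batch are independent and identically distributed. For $M'=M$, each coordinate of a summand in (3) has mean zero and lies in $[-1,1]$. There are at most $(n|S|+1)^{2B}$ pairs $(J,x)$. Hoeffding's inequality and a union bound give two conclusions with probability at least $1-\delta/2$. First, $M$ passes every test, which is (a). Second, in every batch the frequency of each event $\{s_t^{(J)}=x\}$ is within $\tau$ of its probability.

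For (b), note that $y^{M^*}_{j,t}(s_t,a)-y^M_{j,t}(s_t,a)$ is constant on the event $\{s_t^{(J)}=x\}$. Subtracting the tests for the two models shows that its norm times the frequency of the event is at most $2\tau$. Replacing the frequency by the probability costs at most $\tau$. Now maximize over $a$.

For (c), we cover the class of all possible functions $G_{i,1}$. Such a function is determined by a structure and a parameter vector. The structure lists $J_i$ and the agents of $W_2$ with their neighborhoods. Since $|W_2|\le f$, there are at most $(n+1)^{2B+f(B+1)}\le(n+1)^{3Bf}$ structures. The parameters are the entries of the tables $e_{i,t}$ and of the CPTs on $W_2$. They lie in $[0,1]$ and number at most $(T+f|A|)|S|^{2B}\le|A|K$.

For each structure, divide the parameter cube into boxes of side $1/\lambda$. Pick one function from each box that contains one. By backward induction and the argument for (1), two functions from the same box differ everywhere by at most

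$$T(1+|S|fT)/\lambda\le\zeta/4.$$

The chosen functions take values in $[0,T]$. By Hoeffding's inequality, all their empirical means are accurate to within $\zeta/2$, with probability at least $1-\delta/2$. Then the empirical mean of every $G_{i,1}$ is accurate to within $\zeta$. $\square$

Probes are designed in models whose graphs may be wrong. Whether two probes interfere is decided by the true graph.

**Definition.** The **footprint** $F(\sigma)$ of a probe $\sigma$ is the set of agents within true distance $T$ of its support. Two probes **meet** if their footprints intersect.

**Lemma 4.2:** *Each footprint has at most $f$ agents, and each agent lies in at most $f$ footprints from any one round. Hence a probe meets at most $Kf^2$ probes. Moreover, fix a scenario and suppose an active probe $\sigma$ meets no other active probe. Then the states on $F(\sigma)$ at all times $t\le T$ are the same as when $\sigma$ runs alone.*

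**Proof.** A support has at most $2Br$ agents, so a footprint has at most $2Br^2=f$. Suppose $v$ lies in the footprint of probe $(k,i)$. Then some $w$ is within true distance $T$ of $v$, some $u$ is within distance $T$ of $w$ in $M'_k$, and $u\in J_i(M'_k,M''_k)$. By symmetry, $i\in J_u(M'_k,M''_k)$. Given $v$ and $k$, this leaves at most $r\cdot r\cdot2B$ choices of $i$.

For the last claim, let $O$ be the union of the supports of the other active probes. All of $F(\sigma)$ is at true distance more than $T$ from $O$. We show by induction that at time $t$ the two runs agree on all agents at distance at least $t$ from $O$. This is clear for $t=1$. If it holds at time $t$, then $\sigma$ reads the same states in both runs, so every agent outside $O$ takes the same action. An agent at distance at least $t+1$ from $O$ also has the same neighborhood state and the same noise. Its next state is therefore the same. $\square$

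**Definition.** A **scope** is a set of at most $2B$ agents consisting of some $\mathrm{known}(j)$ and at most $2b$ further agents. Fix a scenario $\omega$ of the true MDP.

- A probe $\sigma$ **shows** $(t,J,x)$ if $J\subseteq F(\sigma)$ and $s_t^{(J)}=x$ when $\sigma$ runs alone.
- Let $c_k(t,J,x;\omega)$ be the probability, over the activations only, that $\mu_k$ produces $s_t^{(J)}=x$.
- A probe of round $k$ is **novel at time $t$** if it shows some $(t,J,x)$ such that $J$ is a scope and $c_k(t,J,x;\omega)<1/(4K)$.

Every set $J_j(M',M'')$ is a scope. The next lemma says that only a small fraction of the $nK$ probes are novel, however the models were chosen.

**Lemma 4.3:** *For every scenario and every $t$, at most $4\beta nK/\lambda$ probes are novel at time $t$.*

**Proof.** We charge each novel probe to a part of the configuration it shows. A part that has been charged often can be reproduced by many old probes. Such parts can also be reproduced together, unless their probes usually meet. Lemma 4.2 limits how often that happens.

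A *cell* is an assignment of states to a single agent or to a set $\mathrm{known}(j)$. A *pattern* of order $\ell$, where $1\le\ell\le\beta$, is a set of $\ell$ cells on disjoint sets of agents, with at most $2B$ agents in total. A pattern $X$ of order $\ell$ on $g$ agents has weight and quota

$$w(X)=|S|^{-g},\qquad\mathrm{quota}(X)=K\,w(X)\,\lambda^{1-2\ell}\ \ge\ \lambda\ \ge\ f.$$

Weights multiply under disjoint unions. The total weight of all cells is at most $2n$.

We go through the rounds in order, keeping for each pattern a list $\mathcal L(X)$ of probes that show it at time $t$. The lists start empty, and each probe enters at most one list. A pattern is *full* if $|\mathcal L(X)|\ge\mathrm{quota}(X)$. Fullness is updated only between rounds, and a full list never changes again. Two full patterns *clash* if more than a $1/\beta^2$ fraction of the pairs in the product of their lists meet.

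*Charging.* Let $\sigma$ be a probe of round $k$ that is novel because it shows $(t,J,x)$. Split $(J,x)$ into at most $\beta$ disjoint cells, and regard each cell as a block. Repeat the following:

- If some block is not full, add $\sigma$ to that block's list and stop.
- Otherwise, choose two blocks that clash and merge them.

We claim that this never gets stuck. Suppose instead that the blocks $X_1,\dots,X_u$ are all full and no two clash. Their lists contain only probes from rounds before $k$. Since $\binom u2/\beta^2<1/2$, at least half of the tuples in $\mathcal L(X_1)\times\dots\times\mathcal L(X_u)$ have no two members that meet.

For each such tuple, consider the event that its members are active and that all other probes meeting them are inactive. By Lemma 4.2, this event forces $s_t^{(J)}=x$ and has probability at least

$$p^u(1-p)^{\beta Kf^2}\ge p^u/2.$$

The events for different tuples are disjoint, because any two probes on the same list meet. Also, since $\lambda\ge2\beta f^2$, a pattern of order $\ell$ has $p\cdot\mathrm{quota}(X)\ge w(X)\lambda^{-2\ell}$. Therefore

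$$c_k(t,J,x;\omega)\ge\frac14\prod_{v=1}^u\big(p\cdot\mathrm{quota}(X_v)\big)\ge\frac14|S|^{-2B}\lambda^{-2\beta}=\frac1{4K}.$$

This contradicts novelty. So every probe that is novel at time $t$ enters a list.

*Counting.* Let $Z_\ell$ be the total weight of the patterns of order $\ell$ whose final list is nonempty. We prove by induction that

$$Z_\ell\le2n\lambda^{2\ell-2}.\tag{4}$$

This holds for $\ell=1$. For $\ell\ge2$, every pattern counted in $Z_\ell$ is a disjoint union of two clashing full patterns.

Fix a full pattern $X$. Each probe on its list meets at most $Kf^2$ probes, and the lists are disjoint. Counting pairs that meet gives

$$\sum_{X'\text{ clashing with }X}\frac{|\mathcal L(X)|\,|\mathcal L(X')|}{\beta^2}\le|\mathcal L(X)|\,Kf^2.$$

Each such $X'$ is full. So those of order $\ell'$ have total weight at most $\beta^2f^2\lambda^{2\ell'-1}$. Consequently

$$Z_\ell\le\sum_{\ell'=1}^{\ell-1}Z_{\ell-\ell'}\,\beta^2f^2\lambda^{2\ell'-1}\le2n\beta^3f^2\lambda^{2\ell-3}\le2n\lambda^{2\ell-2},$$

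which is (4).

By Lemma 4.2, a list gains at most $f$ probes in one round. Its final length is thus at most $\mathrm{quota}(X)+f\le2\,\mathrm{quota}(X)$. By (4), the total length of all lists is at most

$$\sum_{\ell=1}^\beta2K\lambda^{1-2\ell}Z_\ell\le4\beta nK/\lambda.\qquad\square$$

We can now show that the surviving models nearly agree under every policy, including policies that were never run.

**Lemma 4.4:** *If the conclusions of Lemma 4.1 hold, then $d(M',M'')\le5\zeta$ for all $M',M''\in\mathcal V_K$.*

**Proof.** Fix all the data, and hence all the probes. Let $\omega$ be a fresh random scenario.

Consider the probe $\sigma$ with index $(k,i)$. Write $M'=M'_k$ and $M''=M''_k$. Running $\sigma$ alone in the true MDP and telescoping gives

$$\mathrm E\,G_{i,1}(s_1)=\mathrm E^\sigma_M\sum_{t=1}^T\Big[e_{i,t}^{M',M''}(s_t)+(P'-P)G_{i,t+1}(s_t,a_t)\Big].\tag{5}$$

Each bracket is at most $T$, because $0\le G_{i,t+1}\le T-1$. By the triangle inequality and (1), it is also at most

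$$e_{i,t}^{M',M}(s_t)+e_{i,t}^{M'',M}(s_t)+|S|T\sum_{j\in W_2}e_{j,t}^{M',M}(s_t).\tag{6}$$

At most $2f$ pairs $(M^*,j)$ occur in (6). For each of them, $J=J_j(M^*,M)$ is a scope. It lies in $F(\sigma)$, since the support of $\sigma$ contains $j$ and its neighbors in $M^*$. Call $(t,J,x)$ a *fault* if $e_{j,t}^{M^*,M}(x)>1/\lambda$ for such a pair. There are at most $2fT|S|^{2B}$ faults, and the set of faults does not depend on $\omega$. If $\sigma$ shows no fault, then by (6) the sum in (5) is at most $2|S|fT^2/\lambda$.

By Lemma 4.1(b), every fault has $\mathrm E_\omega\,c_k(t,J,x;\omega)\le3\tau\lambda$. By Markov's inequality, the probability that some fault has $c_k\ge1/(4K)$ is at most

$$2fT|S|^{2B}\cdot12K\tau\lambda=\frac{8fT|S|^{2B}\lambda}K\le\frac{8fT}\lambda.$$

Outside this event, $\sigma$ can show a fault only by being novel. Hence

$$\mathrm E\,G_{i,1}(s_1)\le\frac{2|S|fT^2}\lambda+\frac{8fT^3}\lambda+T^2\sum_{t=1}^T\Pr\nolimits_\omega(\sigma\text{ is novel at time }t).$$

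Average over all $nK$ probes and apply Lemma 4.3 in each scenario. This gives

$$\frac1K\sum_{k=1}^Kd(M'_k,M''_k)\le\frac{2|S|fT^2+8fT^3+4\beta T^3}\lambda\le3\zeta.$$

So some round $k$ has $d(M'_k,M''_k)\le3\zeta$. That pair maximizes $\hat d$ over $\mathcal V_k\supseteq\mathcal V_K$. Two applications of Lemma 4.1(c) finish the proof. $\square$

**Theorem 4.5:** *There is an absolute constant $C$ such that the procedure uses*

$$m\le|A|\,|S|^{CB}\Big(\frac{2Tr}\epsilon\Big)^{C(b+1)}\log\frac{n|A|}\delta$$

*trials. For every model $M$ and every initial distribution, both of the following hold with probability at least $1-\delta$.*

1. *The greedy policy $\hat\pi$ from value iteration in $\hat M$ satisfies $U_M(\hat\pi)\ge\max_\pi U_M(\pi)-\epsilon$, where the maximum is over all policies.*
2. *Every policy $\pi$ that is local in the true graph satisfies $|U_{\hat M}(\pi)-U_M(\pi)|\le\epsilon/2$. Hence, in any class $\Pi$ of such policies, a maximizer of $U_{\hat M}$ is $\epsilon$-optimal within $\Pi$.*²

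**Proof.** The number of trials is

$$m_0+KT|A|N\le|A|K^{O(1)}\log(n|A|/\delta).$$

Since $\beta\le2B\le2r$, we have $\lambda=O(|S|^2r^{10}T^4/\epsilon)$. Substituting into $K=|S|^{2B}\lambda^{2\beta}$ gives the stated bound.

Assume the conclusions of Lemma 4.1. By Lemma 4.4, both $d(M,\hat M)$ and $d(\hat M,M)$ are at most $5\zeta$.

We next verify the bounded variation property of [4] in the two cases we need. In any model, let $V_t$ be either the value function of a local policy or the optimal value function. We claim that changing one agent's state changes $V_t$ by at most $rT/n$. Run the system from the two states with the same noise.

- Under a local policy, differences spread at most one edge per step. Mean rewards can differ only within distance $T$ of the changed agent, so the returns differ by at most $rT/n$.
- For the optimal value, let the first run act optimally and let the second copy its actions. The returns again differ by at most $rT/n$. The second run's actions depend only on past noise, so by backward induction its expected return is at most the optimal value of its starting state. Now exchange the two states.

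For any $V_{t+1}$ with this property, and with $V_{T+1}=0$, inequality (1) gives

$$\big|(R-\hat R)(s,a)+(P-\hat P)V_{t+1}(s,a)\big|\le\frac{2|S|rT}n\sum_je_{j,t}^{M,\hat M}(s).\tag{7}$$

For the first claim, let $\hat V_t$ be the optimal value function of $\hat M$, and let $\hat Q_t=\hat R+\hat P\hat V_{t+1}$. For every policy $\pi$, telescoping gives

$$U_M(\pi)-\mathrm E\,\hat V_1(s_1)=\mathrm E^\pi_M\sum_t\big[\hat Q_t(s_t,a_t)-\hat V_t(s_t)\big]+\mathrm E^\pi_M\sum_t\big[(R-\hat R)+(P-\hat P)\hat V_{t+1}\big](s_t,a_t).$$

The first term on the right is at most zero, and equals zero for $\hat\pi$. By (7) and (2), the second has absolute value at most $2|S|rT\,d(M,\hat M)\le\epsilon/2$. Therefore $U_M(\pi)-U_M(\hat\pi)\le\epsilon$.

For the second claim, let $V_t$ be the value function of the local policy $\pi$ in $M$. Then

$$U_{\hat M}(\pi)-U_M(\pi)=\mathrm E^\pi_{\hat M}\sum_t\big[(\hat R-R)+(\hat P-P)V_{t+1}\big](s_t,a_t).$$

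By (7) and (2), this has absolute value at most $2|S|rT\,d(\hat M,M)\le\epsilon/2$. $\square$

## 5 Examples

We first consider the two settings discussed in [4]. A ring of computers has $B=3$ and $r=2T+1$. A square grid of traffic signals has $B=5$ and $r=2T^2+2T+1$. In both, Theorem 4.5 gives a near-optimal policy after $\mathrm{poly}(|S|,|A|,T,1/\epsilon)\log(n/\delta)$ trials, even if the learner is told nothing about which agents are adjacent. Uniformly random actions cannot do this. If a token must pass through $\Theta(T)$ agents, each of which needs one particular action, they deliver it with exponentially small probability.

Next suppose the graph is known, so that $b=0$, and let $B$ be the size of its largest neighborhood. The exploration policy assumed in [4] visits each local state-action configuration with probability at least $\nu\rho^B$, and the bound there is polynomial in $1/(\nu\rho^B)$. A trial visits at most $T$ configurations of one neighborhood, so $|A||S|^B\le T/(\nu\rho^B)$. Our bound therefore has the form of theirs whenever such a policy exists, though with larger constant exponents. It continues to hold when no such policy exists.

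Finally, take the parameters of Theorem 3.1 with $b\ge2$, $L\ge4b$ and $T=\lceil2\log_2r\rceil+1$. Let $\epsilon=1/8$ and $\delta=1/4$. Then $B=b+2$, $Q\ge(q\sqrt r)^b$ and $\log\kappa\ge\frac12\log n$. The two theorems place the optimal worst-case number of trials between

$$c\,(|S|r)^{cB}\log n\qquad\text{and}\qquad(|S|r)^{C'B}\log n,$$

for absolute constants $c,C'>0$. We have not optimized these constants, and we do not claim that the dependence on $\epsilon$ and $T$ is tight.

## Footnotes

¹ The maximum exists because $\mathcal V_k$ is a finite union of compact sets and $\hat d$ is continuous in the CPTs and rewards. If $\mathcal V_k$ is empty, the procedure stops with an arbitrary model.

² Evaluating $U_{\hat M}$ uses $\mathcal D$, as does the proof in [4]. The first claim does not need it.

Theorem 4.3 of [4] is stated for arbitrary $\Pi$. Our first claim competes with every $\Pi$, but some restriction is necessary if the output must itself lie in $\Pi$. To see this, take isolated agents and $T=2$. Agent $i$ moves from state 0 to a state $\pm1$ with mean $z_i/\sqrt n$, where $z\in\{\pm1\}^n$ is uniformly random. Action 1 earns reward 1 in states $\pm1$, and all other rewards are 0. Random actions form an exploration policy with constant $\rho$ and $\nu$.

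For $v\in\{\pm1\}^n$, let $\pi_v$ give every agent action 1 if $\sum_iv_is^{(i)}>0$, and action 0 otherwise. By the Berry–Esseen theorem, $U(\pi_v)=\Phi(\langle v,z\rangle/n)+o(1)$ uniformly, where $\Phi$ is the standard normal distribution function. So the best utility in this class tends to $\Phi(1)>0.84$. After $m$ trials the $z_i$ are independent given the data. By Pinsker's inequality, their posterior means have expected absolute value $O(\sqrt{m/n})$. If $m=o(n)$, every choice $\hat v$ therefore has $\mathrm E|\langle\hat v,z\rangle|=o(n)$, and expected utility $1/2+o(1)$.
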